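# Private Broadcasting: a Short Proof of the Privacy Levels for One Requesting Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encoding matrix of an index code carries information about what the clients want and what they already have. Karmoose, Song, Cardone and Fragouli computed this leakage exactly for a randomly permuted block matrix that serves one client, whose request and side information set (of known size) are uniformly distributed. We give a short, self-contained proof of their three entropy formulas for all parameters of their scheme. Once symmetry has identified the posterior distribution, the proof needs one count and one binomial expansion. These replace the nested sums, the recurrence, the induction and the use of Vandermonde's identity in the original argument.

## I. Introduction

Suppose that a client needs one message from a server and that a second client overhears the reply. As in index coding [2], the server can combine the requested message with messages that the first client holds. It can also send decoy combinations of the same shape. The listener cannot tell which combination is the useful one, but she can discard every request and side information set for which decoding would fail. How much uncertainty is left?

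Karmoose, Song, Cardone and Fragouli answer this question in their main theorem [1, Theorem V.1]. For one requesting client with a uniform prior, they find the remaining entropy of the request, of the side information set and of the pair. Most of their proof concerns the side information. With $T$ transmissions, they sum over the sizes of the intersections of this set with $T$ blocks of messages. They then derive a recurrence for a restricted version of the sum, solve it by strong induction, rearrange the result and apply Vandermonde's identity.

We show that the intersection sizes never have to be enumerated. Our proof has two parts:

1) We count the side information sets that decode several *prescribed* requests, whatever else they decode. The answer is a single binomial coefficient.

2) We derive all three formulas from this count. In particular, the alternating double sum in [1] comes directly from expanding $(1+(z-1))^{N-1}$, where $N$ is the number of requests that the client could decode.

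**Related Work.** The scheme and the theorem are due to [1]. So are the ideas of making the posterior uniform over the decodable pairs and of expressing the side information entropy through $N$. Our contribution is the way this entropy is evaluated. We know of no earlier proof of the theorem other than the one in [1].

Later papers by the same authors [3], [4] hide rows of the encoding matrix from the clients and use other privacy metrics. In *Private Information Retrieval*, the Partition and Code scheme of Kadhe et al. [5] also sends sums over random disjoint blocks. Its purpose is to hide the request from the server.

The expansion that we use is classical. It underlies the *Schuette–Nesbitt formula* [6], which expresses the mean of a function of the number of occurring events through the probabilities of their intersections. Gerber [7] proved that formula for dependent events by means of indicator functions, and our last step follows his idea. We carry out the step in full, and we assume no result from these papers.

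**Paper Organization.** Section II describes the model and the scheme. Section III contains the count. Section IV states and discusses the theorem, and Section V concludes. The Appendix derives the theorem from the count.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. A binomial coefficient $\binom{a}{b}$ vanishes unless $0\le b\le a$. Entropies conditioned on $\hat{\mathbf A}$ refer to that particular realization of the encoding matrix.

## II. Setup

The setting is that of [1, Section V]. A server stores a vector $\mathbf b=(b_1,\dots,b_m)$ of messages over a finite field. There are two clients, and only the first has a request. We therefore write $Q,S,s$ for the quantities $Q_1,S_1,s_1$ of [1]. The integer parameters satisfy

$$
0\le s\le m-1,\qquad T\ge 1,\qquad 1\le \ell\le \min\{s+1,\lfloor m/T\rfloor\}. \tag{1}
$$

A *pair* $(q,\mathcal S)$ consists of a side information set $\mathcal S\subseteq[m]$ of size $s$ and a request $q\in[m]\setminus\mathcal S$. The first client's pair $(Q,S)$ is uniform over all pairs. A pair is *decodable* in a matrix $\hat{\mathbf A}$ if $\hat{\mathbf A}\mathbf b$ and the messages indexed by $\mathcal S$ determine $b_q$.

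**Server Model.** Fix a row vector of length $\ell$ with nonzero entries. The $T\times m$ *base matrix* has $T$ copies of this vector along its block diagonal, followed by $m-T\ell$ zero columns. The scheme is specified by:

i) *Transmission space:* the set $\mathcal A$ of all column permutations of the base matrix. The rows of any $\hat{\mathbf A}\in\mathcal A$ have disjoint supports $\mathcal B_1,\dots,\mathcal B_T$ of size $\ell$, which we call its *segments*.

ii) *Transmission strategy:* the server draws $\hat{\mathbf A}$ uniformly from the matrices of $\mathcal A$ in which the client's pair is decodable, and it broadcasts $\hat{\mathbf A}\mathbf b$. Such matrices exist, since a segment can be made of the request and $\ell-1$ side information indices.

**Adversary Model.** The second client knows the scheme, the prior and $s$, and she observes $\hat{\mathbf A}$. Her own side information is independent of $(Q,S)$ and is not used by the server, so it plays no role.

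**Privacy Metric.** The joint, request and side information privacy levels are $H(Q,S|\hat{\mathbf A},s)$, $H(Q|\hat{\mathbf A},s)$ and $H(S|\hat{\mathbf A},s)$, respectively.

## III. Counting Side Information Sets

Fix $\hat{\mathbf A}\in\mathcal A$. For a set $\mathcal S$ of size $s$, let $\mathcal R(\mathcal S)$ be the set of all $q\notin\mathcal S$ such that $(q,\mathcal S)$ is decodable in $\hat{\mathbf A}$. Define

$$
w_i=\binom{m-i\ell}{s-i(\ell-1)},\qquad i\in[T].
$$

By (1), we have $w_1>0$.

*Lemma III.1.* Let $\mathcal U\subseteq[m]$ have $i\ge1$ elements. The number of sets $\mathcal S$ of size $s$ with $\mathcal U\subseteq\mathcal R(\mathcal S)$ is $w_i$ if the elements of $\mathcal U$ lie in $i$ different segments. Otherwise it is zero.

**Proof:** We first check that

$$
q\in\mathcal R(\mathcal S)\iff \mathcal B_j\setminus\mathcal S=\{q\}\ \text{ for some } j\in[T]. \tag{2}
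$$

If the right side holds, then $b_q$ is the only unknown in transmission $j$, so it can be recovered. If it fails for some $q\notin\mathcal S$, then either $q$ lies in no segment, or its segment contains another index $q'\notin\mathcal S$. In the first case, $b_q$ does not affect the broadcast. In the second, any change in $b_q$ can be cancelled by a change in $b_{q'}$. In neither case is $b_q$ determined.

By (2), $\mathcal R(\mathcal S)$ has at most one element in each segment and none elsewhere, which gives the zero count. Now let the elements of $\mathcal U$ lie in $i$ different segments. Then $\mathcal U\subseteq\mathcal R(\mathcal S)$ says exactly that, within these segments, $\mathcal S$ consists of the $i(\ell-1)$ indices outside $\mathcal U$. The rest of $\mathcal S$ is chosen freely among the other $m-i\ell$ indices, in $w_i$ ways. ∎

**Example.** Take $m=5$ and $s=T=\ell=2$, with transmissions $b_1+b_2$ and $b_3+b_4$. Request $1$ is decoded by the $w_1=3$ sets $\{2,3\}$, $\{2,4\}$ and $\{2,5\}$. Requests $1$ and $3$ are both decoded by $\{2,4\}$ only, in agreement with $w_2=1$.

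## IV. Privacy Levels of the Scheme

The next statement is [1, Theorem V.1]. We prove it in the Appendix.

*Theorem IV.1.* In the setup of Section II, for all parameters satisfying (1) and every $\hat{\mathbf A}\in\mathcal A$,

$$
H(Q,S|\hat{\mathbf A},s)=\log\left[T\ell\binom{m-\ell}{s-\ell+1}\right], \tag{3a}
$$

$$
H(Q|\hat{\mathbf A},s)=\log (T\ell), \tag{3b}
$$

$$
H(S|\hat{\mathbf A},s)=\log\left[T\ell\binom{m-\ell}{s-\ell+1}\right]-\mathsf K, \tag{3c}
$$

where

$$
\mathsf K=\sum_{i=1}^{T}\binom{T-1}{i-1}\ell^{\,i-1}\,
\frac{\binom{m-i\ell}{s-i(\ell-1)}}{\binom{m-\ell}{s-\ell+1}}\,
\sum_{x=1}^{i}(-1)^{i-x}\binom{i-1}{x-1}\log x .
$$

The proof accounts for each factor of $\mathsf K$:

- $\binom{T-1}{i-1}\ell^{i-1}$ counts the ways to add $i-1$ further requests to the true one, with all $i$ in different segments.
- The ratio $w_i/w_1$ is the probability that the client can decode all of them.
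- The inner sum is the $(i-1)$-th forward difference of $\log x$ at $x=1$.

The total $\mathsf K$ is the uncertainty about the request that would remain if the side information set were disclosed. In the example, two of the three sets that decode request $1$ also decode a second request, and the third does not. This gives $\mathsf K=2/3$, as does the formula.

## V. Conclusion

We reproved the three privacy formulas of [1] for one requesting client with a uniform prior, with no added restriction on the parameters. The recurrence in [1] arises from counting sets that decode a request in some segments and in *no others*. Without that last condition, the count is one binomial coefficient, and it still determines all three entropies.

## Appendix

We prove Theorem IV.1. Any pair can be carried to any other by a permutation of $[m]$, and $\mathcal A$ is closed under column permutations. Hence every pair is decodable in the same number $M$ of matrices of $\mathcal A$. The likelihood of $\hat{\mathbf A}$ is thus $1/M$ for each pair decodable in it and $0$ for every other pair. Since the prior is uniform, the posterior is uniform over the pairs decodable in $\hat{\mathbf A}$. All entropies and expectations below refer to this posterior.

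**Joint and request privacy:** By Lemma III.1 with $i=1$, each of the $T\ell$ indices in the segments is the request of exactly $w_1$ decodable pairs, and no other request occurs. Hence $(Q,S)$ is uniform on $T\ell w_1$ values and $Q$ is uniform on $T\ell$ values. This proves (3a) and (3b).

**Side information privacy:** Given $S$, the request is uniform on $\mathcal R(S)$. With $N=|\mathcal R(S)|\in[T]$, the chain rule gives

$$
H(S)=H(Q,S)-H(Q|S)=\log(T\ell w_1)-\mathbb E[\log N].
$$

It therefore suffices to show that $\mathbb E[\log N\mid Q=q]=\mathsf K$ for every $q$ that lies in a segment.

Given $Q=q$, the set $S$ is uniform over the $w_1$ sets that decode $q$. For an indeterminate $z$, the binomial theorem gives

$$
z^{N-1}=\bigl(1+(z-1)\bigr)^{N-1}=\sum_{\mathcal U:\ q\in\mathcal U\subseteq\mathcal R(S)}(z-1)^{|\mathcal U|-1}.
$$

There are $\binom{T-1}{i-1}\ell^{i-1}$ sets $\mathcal U$ of size $i$ that contain $q$ and meet $i$ different segments. By Lemma III.1, each of them appears in the sum with probability $w_i/w_1$, and no other set of size $i$ can appear. Taking expectations, we obtain the polynomial identity

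$$
\mathbb E\bigl[z^{N-1}\mid Q=q\bigr]=\sum_{i=1}^{T}\binom{T-1}{i-1}\ell^{\,i-1}\,\frac{w_i}{w_1}\,(z-1)^{i-1}. \tag{4}
$$

Apply to (4) the linear map on real polynomials that sends $z^{x-1}$ to $\log x$ for every integer $x\ge1$. The left side becomes $\mathbb E[\log N\mid Q=q]$. On the right side,

$$
(z-1)^{i-1}=\sum_{x=1}^{i}(-1)^{i-x}\binom{i-1}{x-1}z^{x-1}
\ \longmapsto\
\sum_{x=1}^{i}(-1)^{i-x}\binom{i-1}{x-1}\log x,
$$

so that side becomes $\mathsf K$. This proves (3c). ∎
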